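# The Price of Finding the Least Noisy Impulse Response Estimate

Claude

*Autonomous unpublished manuscript*

***Abstract*—An impulse response with at most $M$ taps is observed through a known input in white Gaussian noise of known variance. Among its least square estimates of lengths $1,\dots,M$, the one with the smallest realized parameter error is the least noisy estimate of Beheshti and Dahleh. We ask by what factor the mean-square error of a data-driven estimate must exceed the mean error of the least noisy one. The factor is taken in the worst case over all lengths, all responses, and all inputs whose Gram matrix has condition number at most $\kappa$. For large $\kappa$, we show that it lies between $c\kappa^{2/3}$ and $C\kappa^{2/3}(\log\kappa)^{1/3}$. The lower bound holds for every estimator, and the upper bound is attained by an explicit order selection rule. The exponent depends on time invariance: for arbitrary regression matrices the factor has exact order $\kappa^{3/4}$. Against the best fixed order, it has exact order $\kappa^{1/2}$ in both settings. AIC, BIC, and the closed-form criterion of Beheshti and Dahleh can all lose a factor of order $\kappa$.**

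***Index Terms*—Condition number, least square estimate, minimax lower bound, order selection, Toeplitz matrix.**

## I. Introduction

A short least square estimate of an impulse response is biased, and a long one fits too much noise. Beheshti and Dahleh [1] proposed to settle this tradeoff by aiming at the *least noisy* estimate, the candidate closest to the true coefficients for the data at hand. They use the observed residuals to bound the error in the output space, and select the order with the smallest upper bound. They pass to the parameter space through the extreme eigenvalues of the input's Gram matrix [1, (24), (48)]. This last step loses the condition number $\kappa$ of that matrix, which is large for a strongly colored input. In this paper, we determine how much of the loss can be avoided, for a finite response and Gaussian noise of known variance.

In the output space, penalized criteria match the best nested model within a constant factor [2], [3]. Transferring this guarantee to the parameter space gives a factor of order $\kappa$. Sharper results are known when the candidates are truncations in the singular basis of the regression matrix [4], [5], including comparisons with the realized minimum error under polynomial decay of the singular values [6]. In that basis, the bias decreases with the order. This fails for taps, because omitted taps leak into the estimates of the retained ones. The method of [7] allows a nonmonotone bias, but its benchmark is an order defined by comparisons with all larger models, which need not minimize the error. We know of no earlier work that determines the optimal dependence on $\kappa$.

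We find that the optimal power of $\kappa$ is $2/3$. The table lists the worst-case factors for large $\kappa$, up to absolute constants.

| Benchmark | Convolution matrices | Arbitrary regression matrices |
|---|---|---|
| Least noisy estimate | between $\kappa^{2/3}$ and $\kappa^{2/3}(\log\kappa)^{1/3}$ | $\kappa^{3/4}$ |
| Best fixed order | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

The rows differ because the leakage changes with the order, so that for some order it may cancel the noise. The least noisy estimate benefits from this cancellation, although the data do not reveal where it occurs. The columns differ because every delay of a poorly excited response is also poorly excited. One noisy direction therefore creates a second, and cancellation in both is less likely.

Sections II and III give the model and formulate the problem. Section IV introduces a selection rule. Section V studies the least noisy estimate and derives the upper bounds. Section VI contains the lower bounds. Section VII treats criteria based on the residuals, and Section VIII concludes. The lemmas are proved in the appendices.

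## II. Preliminaries

We observe

$$y=A\theta+w,\qquad w\sim\mathcal N(0,\sigma^2I_N), \tag{1}$$

where $\theta\in\mathbb R^M$ is unknown. The variance $\sigma^2$ and the $N\times M$ matrix $A$ are known, and $A$ has full column rank. For a causal system that starts at rest and is driven by an input $u$,

$$A_{ki}=u[k-i],\qquad 1\le k\le N,\quad 0\le i<M,$$

with $u[k]=0$ for $k\le0$. We call such an $A$ a *convolution matrix*.

Let $\Gamma=A^TA/\sigma^2$. Throughout, $\kappa$ is an upper bound on the condition number of $\Gamma$, and it exceeds a sufficiently large absolute constant. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_G^2=v^TGv$. The symbols $c$, $C$, $\lesssim$, $\asymp$, and $O(\cdot)$ involve absolute constants only. We write $v[i]$ for the entries of a vector, $\delta_i$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector.

## III. Notation and Problem Formulation

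### A. The Candidates and Their Errors

Let $S_m$, $1\le m\le M$, consist of the vectors supported on the first $m$ taps, and let $\hat\theta_m$ be the least square estimate in $S_m$. Up to scaling, the parameter, reconstruction, and data errors of [1] are

$$j_m=\|\hat\theta_m-\theta\|^2,\qquad z_m=\|\hat\theta_m-\theta\|_\Gamma^2,\qquad x_m=\|y-A\hat\theta_m\|^2/\sigma^2 .$$

The error of the least noisy estimate is $j_*=\min_m j_m$.

Write $\hat\theta_M=\theta+W$, where $W\sim\mathcal N(0,\Gamma^{-1})$. Let $P_m$ be the $\Gamma$-orthogonal projection onto $S_m$, and let $b_m=(I-P_m)\theta$. Take a $\Gamma$-orthonormal basis $(\phi_k)$ whose first $m$ elements span $S_m$ for each $m$. Then

$$\hat\theta_m-\theta=P_mW-b_m,\qquad P_mW=\sum_{k\le m}\xi_k\phi_k,\qquad z_m=\|b_m\|_\Gamma^2+\sum_{k\le m}\xi_k^2, \tag{2}$$

where the $\xi_k$ are independent standard Gaussian variables. In particular, $P_mW$ is a martingale in $m$.

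The covariance $\Sigma_m$ of $P_mW$ is the inverse of the leading $m\times m$ block of $\Gamma$, padded with zeros. It increases with $m$. Its largest eigenvalue is $\lambda_m=\max_{0\ne v\in S_m}\|v\|^2/\|v\|_\Gamma^2$.

### B. The Price

Define

$$\mathcal P(A)=\inf_{\tilde\theta}\ \sup_{\theta\in\mathbb R^M}\frac{E\|\tilde\theta-\theta\|^2}{Ej_*}. \tag{3}$$

The infimum is over all estimators, whether or not they return one of the candidates. Let $\mathcal P_{\rm conv}(\kappa)$ be the supremum of $\mathcal P(A)$ over convolution matrices of all sizes for which $\Gamma$ has condition number at most $\kappa$. Let $\mathcal P_{\rm all}(\kappa)$ be the same supremum over arbitrary matrices. Replacing $Ej_*$ by $\min_mEj_m$ defines the prices $\bar{\mathcal P}_{\rm conv}(\kappa)$ and $\bar{\mathcal P}_{\rm all}(\kappa)$ of matching the best fixed order.

These ratios do not depend on the units of $\theta$. In Sections IV and V and Appendices A and B, we choose the units so that the largest eigenvalue of $\Gamma$ is one. Then

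$$z_m\le j_m\le\kappa z_m,\qquad \lambda_m\le\kappa . \tag{4}$$

## IV. A Selection Rule That Uses Both Spaces

For $1\le t\le\kappa$, put

$$L_m=\log\det(I+\Sigma_m/t),\qquad D_m=tm+\kappa L_m,$$

and select

$$\hat m\in\arg\min_m\left\{\|\hat\theta_M-\hat\theta_m\|^2+t\,x_m+200D_m\right\}. \tag{5}$$

Comparing each candidate with an unbiased estimate in the parameter space is the idea behind the criterion of [8]. Rule (5) combines it with the data error. The log-determinant charges heavily only for directions whose variance is comparable to $t$ or larger.

*Lemma 1:* For every $A$ and $\theta$,

$$Ej_{\hat m}\lesssim\min_m\left\{Ej_m+t\,Ez_m+\kappa L_m\right\}. \tag{6}$$

*Proof:* In Appendix A. □

The proof starts from the penalization argument of [3], which is developed for correlated noise in [9]. That argument leaves a remainder equal to the largest noise variance, here of order $\kappa$. The log-determinant allows us to remove it.

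## V. Structure of the Least Noisy Estimate

To use (6), we need a deterministic order whose performance is controlled by $Ej_*$.

*Lemma 2:* Let $s=4Ej_*$. Then $s\ge4$, and there is a deterministic order $m$ such that

$$Ez_m\lesssim s,\qquad Ej_m\lesssim s+\lambda_m\log s,\qquad \det(I+\Sigma_m/s)\lesssim s^2. \tag{7}$$

In particular, $\lambda_m\lesssim s^3$. If $A$ is a convolution matrix, $m$ can be chosen so that also

$$\lambda_m\lesssim s^2\log s. \tag{8}$$

*Proof:* In Appendix B. □

*Theorem 1:* Rule (5) satisfies the following bounds for every $\theta$.

1. If $A$ is a convolution matrix and $t=\kappa^{2/3}(\log\kappa)^{1/3}$, then $Ej_{\hat m}\lesssim t\,Ej_*$.
2. If $A$ is arbitrary and $t=\kappa^{3/4}$, then $Ej_{\hat m}\lesssim t\,Ej_*$.
3. If $A$ is arbitrary and $t=\kappa^{1/2}$, then $Ej_{\hat m}\lesssim t\min_mEj_m$.

*Proof:* We have $L_m\le\operatorname{tr}\Sigma_m/t\le Ej_m/t$. Together with (4) and (6), this gives part 3.

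For parts 1 and 2, take $m$ from Lemma 2. It suffices to show that $Ej_m+\kappa L_m\lesssim ts$. Both choices of $t$ satisfy $t^3\ge\kappa^2\log\kappa$.

If $s\ge t$, then $\log s\le(s/t)\log\kappa$, and therefore

$$Ej_m+\kappa L_m\le\frac{2\kappa}{t}Ej_m\lesssim\frac\kappa t(s+\kappa\log s)\lesssim\frac{s\kappa^2\log\kappa}{t^2}\le ts.$$

Now let $s<t$, so that $\log s\le\log\kappa$. We expand the determinants in the elementary symmetric functions of the eigenvalues of $\Sigma_m$.

In part 2, $\lambda_m\lesssim\min(\kappa,s^3)\le s\kappa^{2/3}$, so (7) gives $Ej_m\lesssim ts$. Also,

$$\det(I+\Sigma_m/t)\le1+(s/t)\det(I+\Sigma_m/s)\le1+Cs^3/t.$$

Since $\log(1+\tau)\lesssim\tau^{1/3}$, we obtain $\kappa L_m\lesssim\kappa st^{-1/3}=ts$.

In part 1, (4) and (8) give $\lambda_m\lesssim s\sqrt{\kappa\log\kappa}$, so again $Ej_m\lesssim ts$. By (7), the second elementary symmetric function is $O(s^4)$. Hence $V=\operatorname{tr}\Sigma_m$ satisfies $V^2\le\lambda_mV+Cs^4$, which gives $V\lesssim s^2\log\kappa$. Thus

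$$\det(I+\Sigma_m/t)\le1+\frac Vt+\frac{s^2}{t^2}\det(I+\Sigma_m/s)\le\Big(1+\frac{Cs^2\log\kappa}{t}\Big)^2.$$

Since $\log(1+\tau)\le\sqrt\tau$, we obtain $\kappa L_m\lesssim\kappa s\sqrt{(\log\kappa)/t}=ts$. □

## VI. Lower Bounds for All Estimators

### A. Three Standard Facts

*Two-point bound.* If $\|\theta-\theta'\|_\Gamma\le1$, the two laws of $y$ have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. By Le Cam's argument [10], every estimator has mean-square error at least $\|\theta-\theta'\|^2/16$ at one of the two points.

*The one-tap estimate.* If the largest eigenvalue and the first diagonal entry of $\Gamma$ are both of order one, then $\|P_1\|$ and $\lambda_1$ are $O(1)$. Hence

$$Ej_*\le Ej_1\lesssim1+\|\theta\|^2. \tag{9}$$

*Realization by an input.* Every real positive definite Toeplitz matrix is the $\Gamma$ of some convolution matrix. To see this, consider the autocorrelations of finite sequences at lags $0,\dots,M-1$. They form a convex cone, since sequences can be concatenated with $M$ zeros between them. Long sinusoidal bursts show that the closure of this cone contains $(\cos l\omega)_{0\le l<M}$ for every $\omega$. By the Carathéodory–Toeplitz theorem [11], these vectors generate all first rows of real positive semidefinite Toeplitz matrices. A convex subset of $\mathbb R^M$ contains the interior of its closure, so a suitable finite sequence exists. Appending $M-1$ zeros gives the input.

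### B. Convolution Matrices

In this subsection and in Appendices C and D, taps are numbered backward, with index $0$ for the last tap. Thus $S_{M-h}=\{v:v[i]=0\text{ for }i<h\}$. This relabeling leaves a symmetric Toeplitz matrix unchanged.

The next matrix is the autocorrelation of a multisine with a notch around zero frequency, plus a weak white component.

*Lemma 3:* For every sufficiently large integer $\nu$, there is a real symmetric Toeplitz matrix $\Gamma$ of size $M=\nu^4$, with diagonal $1+o(1)$ and eigenvalues in $[\nu^{-12},3]$, and there is a unit vector $\psi$, with the following properties. Here $v^\perp=v-\psi\psi^Tv$ and $\nu^2\le h\le2\nu^2$.

- (a) $\Gamma\psi=\nu^{-12}\psi$ and $\sum_{i<2\nu^2}\psi[i]^2\lesssim\nu^{-8}$.
- (b) $E(\psi^TP_{M-h}W)^2\lesssim\nu^8$ and $E\|(P_{M-h}W)^\perp\|^2\lesssim\nu^4$.
- (c) The vector $\Phi_h=(I-P_{M-h})\delta_{h-1}$ satisfies $\psi^T\Phi_h\asymp\nu^3$ and $\|\Phi_h^\perp\|\lesssim\nu$.
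- (d) There is a pattern $(1,d_1,\dots,d_4)$ with entries $O(1)$ that is an eigenvector of $\Gamma$ when placed on any five consecutive taps.

*Proof:* In Appendix C. □

By (b), the noise of these candidates is small except along $\psi$. By (c), an omitted tap leaks mainly along $\psi$. By (d), we can prescribe this leakage independently for about $\nu^2/5$ orders. One of those orders then nearly cancels the noise.

*Lemma 4:* For the matrix of Lemma 3, there is a deterministic response $\eta$ with $\|\eta\|^2\lesssim\nu^4$ such that, under $\theta=\eta$,

$$E\min_{\nu^2\le h\le2\nu^2}j_{M-h}\lesssim\nu^4.$$

*Proof:* In Appendix D. □

*Theorem 2:* For all sufficiently large $\kappa$,

$$c\,\kappa^{2/3}\le\mathcal P_{\rm conv}(\kappa)\le C\,\kappa^{2/3}(\log\kappa)^{1/3}.$$

The lower bound holds for an input whose Gram matrix is exactly Toeplitz, with $M\asymp\kappa^{1/3}$.

*Proof:* The upper bound is in Theorem 1. For the lower bound, take the largest $\nu$ with $3\nu^{12}\le\kappa$, and realize the matrix of Lemma 3 by an input. Split $\psi=\psi_{\rm out}+\psi_{\rm in}$, where $\psi_{\rm out}$ is the restriction to $i<2\nu^2$. Put

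$$\theta=\eta-\nu^6\psi_{\rm out},\qquad\theta'=\eta+\nu^6\psi_{\rm in}.$$

By (a), $\|\theta\|^2\lesssim\nu^4$. Thus (9) gives $Ej_*\lesssim\nu^4$ under $\theta$.

The vector $\psi_{\rm in}$ belongs to $S_{M-h}$ for every $h\le2\nu^2$. The errors of these orders therefore have the same joint law under $\theta'$ as under $\eta$. By Lemma 4, $Ej_*\lesssim\nu^4$ under $\theta'$ as well.

Finally, $\|\theta-\theta'\|_\Gamma=1$ and $\|\theta-\theta'\|^2=\nu^{12}$. The two-point bound gives $\mathcal P(A)\gtrsim\nu^8\asymp\kappa^{2/3}$. □

### C. Arbitrary Regressors and the Best Fixed Order

*Lemma 5:* Let $r=\nu^3$, where $\nu$ is a sufficiently large integer. There is a matrix $A$ for which $\Gamma$ has condition number $O(r^4)$, and there are $\theta,\theta'$ with $\|\theta-\theta'\|_\Gamma=1$ and $\|\theta-\theta'\|^2\ge r^4$, such that $Ej_*\lesssim r$ under both.

*Proof:* In Appendix E. □

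*Theorem 3:* For all sufficiently large $\kappa$,

$$\mathcal P_{\rm all}(\kappa)\asymp\kappa^{3/4},\qquad\bar{\mathcal P}_{\rm conv}(\kappa)\asymp\bar{\mathcal P}_{\rm all}(\kappa)\asymp\kappa^{1/2}.$$

*Proof:* The upper bounds are in Theorem 1. Lemma 5 with $r^4\asymp\kappa$ and the two-point bound give $\mathcal P_{\rm all}(\kappa)\gtrsim r^3\asymp\kappa^{3/4}$.

For the fixed-order benchmark, realize $\Gamma=(1+M^{-2})I-\mathbf1\mathbf1^T/M$ by an input. Its condition number is $M^2+1$. In the natural order of the taps, take

$$\theta=\sqrt M\,(0,\dots,0,-1)^T,\qquad\theta'=\sqrt M\,(1,\dots,1,0)^T.$$

Under $\theta$, (9) gives $Ej_1\lesssim M$. Under $\theta'$, we have $Ej_{M-1}=\operatorname{tr}\Sigma_{M-1}\le2M$. Since $\|\theta-\theta'\|_\Gamma=1$ and $\|\theta-\theta'\|^2=M^2$, the price is at least $cM$. Take the largest $M$ with $M^2+1\le\kappa$. □

## VII. Connection With Criteria Based on the Data Error

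In our scaling, and apart from terms independent of $m$, the closed-form upper bound minimized in [1, (56), (63), (95)–(97)] is

$$x_m+2m+\beta\sqrt{2m}+2\alpha\sqrt{\alpha^2+x_m-(N-m)/2}. \tag{10}$$

The numbers $\alpha,\beta\ge0$ set the validation and confidence probabilities. We allow them to depend on $A$, and we allow $\beta$ to increase with $m$. Orders for which the bound is not defined are discarded. It is always defined when $x_m\ge N-m$ [1, (94)]. The choice $\alpha=\beta=0$ is AIC [12], and $\alpha=0$ with a suitable increasing $\beta$ gives BIC [13].

AIC satisfies $Ez_{\hat m}\lesssim\min_mEz_m$ [2], [3]. By (4) and Lemma 2, it is therefore within a factor $O(\kappa)$ of the least noisy estimate. No choice of the two probabilities improves this order.

*Theorem 4:* Let $\kappa$ be sufficiently large. In each of the following cases there is a matrix $A$, with $\Gamma$ of condition number at most $\kappa$, on which every rule in the stated class has

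$$Ej_{\hat m}\ge c\kappa\min_mEj_m\ge c\kappa\,Ej_*$$

for some $\theta$.

1. The rules are the minimizers of (10), and $A$ is a convolution matrix.
2. The rules are all those that depend on $y$ only through $(x_1,\dots,x_M)$, and $A$ is a general regression matrix. The rules may be randomized and may use $A$ and $\sigma$.

*Proof:* For part 1, realize $\Gamma=I-\mathbf1\mathbf1^T/(M+1)$ by an input. Its condition number is $M+1$. When $M+1$ is a power of two, this is the autocorrelation of a maximal-length binary sequence, up to scale.

Let $\theta=\sqrt{M/8}\,\mathbf1$. Then $Ej_M=\operatorname{tr}\Gamma^{-1}=2M$. The nonzero entries of $P_m\mathbf1$ equal $1/(M+1-m)$, so $\|b_m\|^2\ge M^2/32$ for $m<M$. Doob's inequality gives $E\max_m\|P_mW\|^2\le8M$. Hence $\min_{m<M}j_m\ge M^2/64$ with probability tending to one.

The difference $\Delta=x_1-x_M$ is noncentral chi-square, with $M-1$ degrees of freedom and noncentrality $(1/8+o(1))M$. Thus $\Delta/M\to9/8$ in probability. Also, $x_M\sim\chi^2_{N-M}$ is at least $N-M$ with probability bounded below by an absolute constant.

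Suppose that $x_M\ge N-M$ and $M\le\Delta\le1.2M$. Then (10) is defined at orders $1$ and $M$. The function $\tau\mapsto2\alpha\sqrt{\alpha^2+\tau}$ is $1$-Lipschitz on $\tau\ge0$. The value of (10) at $1$ minus its value at $M$ is therefore at most

$$\Delta-2(M-1)+\big(\Delta-(M-1)/2\big)<0.$$

So $\hat m<M$ with probability at least $c$, and $Ej_{\hat m}\gtrsim M^2$.

For part 2, let $\sigma=1$ and $N=M=n+4$, and number the coordinates from $1$. Let $A$ have diagonal $(1,n^{-1/2},\dots,n^{-1/2},1,1)$, let $A_{2,M-1}=A_{2,M}=1$, and let its other entries be zero. The condition number of $\Gamma$ is $O(n)$. Since $A$ is upper triangular, $x_m=\sum_{k>m}y[k]^2$. Take

$$\theta=\sqrt n\,(\delta_{M-1}+\delta_M),\qquad\theta'=2n\,\delta_2+\sqrt n\,(\delta_{M-1}-\delta_M).$$

The means of $y$ differ only in the sign of the last entry, so $\hat m$ has the same law in both cases.

Under $\theta'$, we have $Ej_2=3n+1$ and $j_1\ge4n^2$. Under $\theta$, we have $Ej_1=2n+1$, whereas

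$$j_m\ge n\,y[2]^2\quad(2\le m\le M-2),\qquad j_m\ge n\sum_{k=3}^{M-2}w[k]^2\quad(m\ge M-2).$$

Both lower bounds exceed $n^2/2$ with probability tending to one. If $\Pr(\hat m=1)\ge1/2$, the error ratio is at least $cn$ at $\theta'$. Otherwise it is at least $cn$ at $\theta$. □

## VIII. Conclusion

The factor $\kappa$ that arises in [1] on passing from the output space to the parameter space is a real loss for the criterion used there. A different selection rule reduces it to $\kappa^{2/3}(\log\kappa)^{1/3}$, and no estimator can reduce it below order $\kappa^{2/3}$ for all inputs. Without time invariance, the exponent is $3/4$.

These are worst-case results, and the constant in (5) was chosen for the proof. Two questions remain open. We do not know whether the logarithm in Theorem 2 is needed. We also do not know whether part 2 of Theorem 4 holds for convolution matrices.

## Appendix A: Proof of Lemma 1

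Let $Y$ be a Gaussian vector with any mean and with covariance at most $VI$. Diagonalization and the bound $-\log(1-\tau)\le2\tau$ on $[0,1/2]$ give $Ee^{\|Y\|^2/(4V)}\le e^{E\|Y\|^2/(2V)}$. Hence

$$\Pr\{\|Y\|^2>2E\|Y\|^2+4V\tau\}\le e^{-\tau}. \tag{11}$$

Put $G=I+t\Gamma$ and $e_m=\hat\theta_m-\theta$. Since $x_m=x_M+\|\hat\theta_M-\hat\theta_m\|_\Gamma^2$, rule (5) minimizes $\|W-e_m\|_G^2+200D_m$.

*Noise in the mixed norm.* Define

$$U_n=\sup_{0\ne v\in S_n}(W^TGv)^2/\|v\|_G^2 .$$

This is the squared norm of an orthogonal projection of $G^{1/2}W$, whose covariance is $\Gamma^{-1}+tI\preceq2\kappa I$. Both $U_n$ and $D_n$ increase with $n$.

Split $W^TGv=W^Tv+tW^T\Gamma v$. For the first term, use $\operatorname{cov}W\preceq\kappa I$. For the second, use $\|v\|_G^2\ge t\|v\|_\Gamma^2$ and (2). Summing over the nonzero eigenvalues $\lambda$ of $\Sigma_n$, we get

$$EU_n\le2\kappa\sum_\lambda\frac{\lambda}{\lambda+t}+2tn\le2D_n.$$

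For each integer $k\ge1$, let $n_k$ be the largest order with $D_{n_k}\le k\kappa$, if there is one. By (11), $\Pr\{U_{n_k}>12k\kappa+8\kappa\tau\}\le e^{-k-\tau}$. Group the orders according to $(k-1)\kappa<D_n\le k\kappa$ and take a union bound. The variable $Z=\max_n(U_n-12D_n)_+/\kappa$ then satisfies

$$\Pr\{Z>12+8\tau\}\le e^{-\tau}. \tag{12}$$

*The basic inequality.* Fix $m$, and let $R=Ej_m+tEz_m+\kappa L_m$. Then $E\|e_m\|_G^2\le R$, and $D_m\le R$ because $Ez_m\ge m$. With $n=\max(m,\hat m)$, we have $e_{\hat m}-e_m\in S_n$. The definition of $\hat m$ gives

$$\|e_{\hat m}\|_G^2+200D_{\hat m}\le\|e_m\|_G^2+200D_m+2\sqrt{U_n}\,(\|e_{\hat m}\|_G+\|e_m\|_G).$$

Therefore

$$\tfrac12j_{\hat m}+200D_{\hat m}\le2\|e_m\|_G^2+200D_m+3U_n.$$

The event $\hat m\le m$ thus contributes $O(R)$ to $Ej_{\hat m}$. On the event $\hat m>m$,

$$\tfrac12j_{\hat m}+164D_{\hat m}\le2\|e_m\|_G^2+200D_m+3\kappa Z. \tag{13}$$

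If $R\ge\kappa$, then (12) and (13) finish the proof.

*Removing the remainder.* Suppose that $R<\kappa$. The covariance of $G^{1/2}e_m$ is then at most $\kappa I$. By (11) and (12), the right side of (13) is at most $\kappa(240+32\tau)$ with probability at least $1-2e^{-\tau}$. Hence the events

$$\Omega_k=\{\hat m>m,\ (k-1)\kappa<D_{\hat m}\le k\kappa\}$$

have probability $O(e^{-4k})$.

On $\Omega_k$, we have $\hat m\le n_k$ and $\operatorname{tr}\Sigma_{n_k}\le te^{L_{n_k}}\le te^k$. Since $e_{\hat m}=P_{\hat m}W-b_m+P_{\hat m}b_m$,

$$j_{\hat m}\le3\Big(\max_{n\le n_k}\|P_nW\|^2+\|b_m\|^2+te^k\|b_m\|_\Gamma^2\Big).$$

By Doob's $L^4$ inequality and $t\le R$, the right side has $L^2$ norm $O(e^kR)$. By Cauchy–Schwarz, $\Omega_k$ contributes $O(e^{-k}R)$ to $Ej_{\hat m}$. Summing over $k$ proves (6).

## Appendix B: Proof of Lemma 2

By (2) and (4), $j_*\ge\xi_1^2$, so $s\ge4$. Let $n=\lceil4s\rceil$ and $p_m=\Pr\{j_m\le s\}$.

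Markov's inequality gives $\Pr\{j_*\le s\}\ge3/4$. Every order $m>n$ has $j_m\ge\sum_{k\le n}\xi_k^2$. By Chebyshev's inequality, this sum is at most $s$ with probability at most $32/(9n)<1/4$. Therefore

$$\sum_{m\le\min(n,M)}p_m\ge\tfrac12. \tag{14}$$

Whatever the bias, a Gaussian integral gives

$$p_m\le e^{1/2}Ee^{-j_m/(2s)}\le2\det(I+\Sigma_m/s)^{-1/2}. \tag{15}$$

By (14), there is an order $m\le n$ with $p_m\ge1/(4n)$. We claim that every such order satisfies (7).

The determinant bound follows from (15). Since $p_m>0$ and $j_m\ge\|b_m\|_\Gamma^2$, we have $Ez_m\le s+n$. Finally, $\sqrt{j_m}$ is a $\sqrt{\lambda_m}$-Lipschitz function of $\xi$. Such a function has variance at most $\lambda_m$, and it falls $\tau$ below its mean with probability at most $e^{-\tau^2/(2\lambda_m)}$ [14]. Thus $E\sqrt{j_m}\le\sqrt s+\sqrt{2\lambda_m\log(4n)}$, and the bound on $Ej_m$ follows.

Now let $A$ be a convolution matrix, and put $\Lambda=C_0s^2\log s$. We show that for a large absolute constant $C_0$, the orders with $\lambda_m>\Lambda$ contribute at most $1/4$ to (14). Some remaining order then has $p_m\ge1/(4n)$, which proves (8).

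Let $m_1\le n$ be the first order with $\lambda_{m_1}>\Lambda$. If there is none, we are done. By (15), $p_{m_1}\le2\sqrt{s/\Lambda}$. Choose a unit vector $g\in S_{m_1}$ with $\|g\|_\Gamma^2\le1/\Lambda$.

For $m=m_1+h\le\min(n,M)$ with $h\ge1$, let $g_h\in S_m$ be $g$ delayed by $h$ taps. Its output is a delayed and truncated copy of $Ag$, so $\|g_h\|_\Gamma^2\le1/\Lambda$.

The two vectors cannot be nearly parallel. Let $q=\lceil n/h\rceil\le2n/h$, and let $B$ be plus or minus the delay by $h$ on $\ell^2(\mathbb Z)$. The vectors $g$ and $B^qg$ have disjoint supports, so

$$\sqrt2=\|g-B^qg\|\le q\|g-Bg\|.$$

Hence $1-|g^Tg_h|\ge q^{-2}$. The Euclidean Gram determinant of $(g,g_h)$ is therefore at least $q^{-2}$, while its $\Gamma$-Gram determinant is at most $\Lambda^{-2}$. By eigenvalue interlacing, the two largest eigenvalues of $\Sigma_m$ have product at least $\Lambda^2/q^2$.

Now (15) gives $p_{m_1+h}\le4ns/(h\Lambda)$. The total contribution is at most

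$$2\sqrt{s/\Lambda}+4ns(1+\log n)/\Lambda,$$

which is at most $1/4$ when $C_0$ is large.

## Appendix C: Proof of Lemma 3

We identify a vector $v$ with the polynomial $\sum_{i<M}v[i]z^i$. All limits are taken as $\nu\to\infty$.

### A. The Matrix

The frequencies form a level set of a rational function that is unimodular on the unit circle, as in Szegő quadrature [15]. Here the function has a pole inside the circle. Put $a=1-\nu^{-3}$ and

$$\Theta(z)=z^M\frac{1-az}{z-a},\qquad p(z)=(z-a)(1+\Theta(z))=z-a+z^M(1-az).$$

Define

$$\frac1{\mu(z)}=\frac{z\Theta'(z)}{\Theta(z)}=M-\frac{z(1-a^2)}{(z-a)(1-az)}.$$

On the unit circle, $|\Theta|=1$, and the phase of $\Theta$ has derivative $1/\mu\in[M-2\nu^3,M]$. Its winding number is $M-1$. So $p$ has $M-1$ distinct roots on the circle. Since $\Theta(1)=1$, the two nearest to $1$ are $e^{\pm i\omega}$ with $\omega=(\pi+o(1))/M$.

Since $p(a-a^M)<0<p(a)$, there is a real root $\rho$ with

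$$0<a-\rho=\rho^M(1-a\rho)\le\rho^M\le e^{-\nu}.$$

The polynomial $p$ is palindromic, so its last root is $1/\rho$. We have $\mu(1/z)=\mu(z)$, $M\mu(e^{i\omega})\to1$, and $0<M\mu(\rho)\le M\nu^3\rho^{M-1}\to0$.

For $0\le k<M$, the residues of $z^{k-1}/(1+\Theta(z))$ sum to zero. Using also the symmetry $\zeta\mapsto1/\zeta$, we obtain

$$\sum_{p(\zeta)=0}\mu(\zeta)\zeta^k=\begin{cases}1,&k=0,\\0,&0<|k|<M.\end{cases} \tag{16}$$

Let

$$q(z)=1-2z\cos\omega+z^2,\qquad Q(z)=(z-\rho)(1-\rho z)q(z),\qquad f_0=p/Q.$$

The $M-3$ roots of $f_0$ lie on the circle. Define

$$T_{ik}=\sum_{f_0(\zeta)=0}\mu(\zeta)\zeta^{i-k},\qquad\Gamma=T+\nu^{-12}I,\qquad\psi=f_0/\|f_0\|.$$

The matrix $T$ is real, Toeplitz, and positive semidefinite. Its kernel $K$ consists of the multiples of $f_0$. Thus $K$ has the basis $f_0$, $f_1=(1-z)f_0$, $f_2=(1-z)^2f_0$. Let $\Pi$ be the Euclidean projection onto $K$.

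By (16), $I-T$ is given by the same sum over the four roots of $Q$. It therefore annihilates the $(M-4)$-dimensional space of multiples of $Q$. This proves (d), with the coefficients of $Q/Q(0)$ as the pattern.

The matrix $I-T$ also has the eigenvalue $1$ three times, and its trace is $2+o(1)$. Its remaining eigenvalue is therefore $-1+o(1)$, and

$$T=I-\Pi+gg^T,\qquad\Pi g=0,\qquad\|g\|^2=1+o(1). \tag{17}$$

This gives the stated eigenvalues and diagonal of $\Gamma$. Since $I-T$ has a positive diagonal, we also have $g[i]^2\le\Pi_{ii}$.

### B. The Kernel

As power series modulo $z^M$,

$$f_0=\Big(1+\frac{a-\rho}{\rho-z}\Big)\frac1{(1-\rho z)q(z)}.$$

Up to degree $M/2$, the coefficients of $(a-\rho)/(\rho-z)$ are $O(e^{-\nu/2})$. Their effect is smaller than any negative power of $\nu$. For $0\le l\le M/2$, the coefficient of $z^l$ is

- $\sin((l+1)\omega)/\sin\omega\asymp l+1$ in $1/q$;
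- $\cos((l+\frac12)\omega)/\cos(\omega/2)=O(1)$ in $(1-z)/q$;
- $1$ for $l=0$, and $O(1/M)$ otherwise, in $(1-z)^2/q$.

Convolve these sequences with $(\rho^l)$, noting that $1-\rho\sim\nu^{-3}$. For $i\le M/2$ we get

$$f_0[i]=O(\nu^7),\qquad f_1[i]=O(\nu^3),\qquad f_2[i]=\rho^i+O(1/\nu),$$

and $f_0[i]\gtrsim\nu^7$ for $M/4\le i\le M/2$. All three polynomials are palindromic up to sign. Hence

$$\|f_0\|\asymp\nu^9,\qquad\|f_1\|\lesssim\nu^5,\qquad\|f_2\|\lesssim\nu^2. \tag{18}$$

For $i\le\nu^{5/2}$, we have $f_2[i]=1+o(1)$ uniformly. Summing twice shows that, uniformly for $\nu^2\le h\le\nu^{5/2}$ and $i<h$,

$$\big(f_0[i]/h^2,\ f_1[i]/h,\ f_2[i]\big)=\big(\tfrac12(i/h)^2,\ i/h,\ 1\big)+o(1). \tag{19}$$

In particular, $\sum_{i<2\nu^2}f_0[i]^2\lesssim\nu^{10}$. With (18), this proves (a).

Write the elements of $K$ as $F=c_0f_0/h^2+c_1f_1/h+c_2f_2$, with $\mathbf c=(c_0,c_1,c_2)^T$. By (19), the Gram matrix of this basis on the indices $i<h$ is $h(H+o(1))$, where

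$$H=\begin{pmatrix}1/20&1/8&1/6\\1/8&1/3&1/2\\1/6&1/2&1\end{pmatrix}$$

is positive definite. Thus

$$\sum_{i<h}F[i]^2\asymp h\|\mathbf c\|^2,\qquad\max_{i<h}|F[i]|\lesssim\|\mathbf c\|. \tag{20}$$

Take $h=\lfloor\nu^{5/2}\rfloor$, and use $\Pi_{ii}=\max_{0\ne F\in K}F[i]^2/\|F\|^2$. This gives

$$|g[i]|\lesssim\nu^{-5/4}\qquad(i<2\nu^2). \tag{21}$$

From now on, $\nu^2\le h\le2\nu^2$. By (18), $\|F\|\lesssim\nu^5\|\mathbf c\|$ and $\|F^\perp\|\lesssim\nu^3\|\mathbf c\|$. If $v\in S_{M-h}$ and $F=\Pi v$, then $\sum_{i<h}F[i]^2\le\|(I-\Pi)v\|^2$. By (20),

$$\|\Pi v\|\lesssim\nu^4\|(I-\Pi)v\|,\qquad\|(\Pi v)^\perp\|\lesssim\nu^2\|(I-\Pi)v\|\qquad(v\in S_{M-h}). \tag{22}$$

### C. The Noise

Suppose that a linear map $B$ on $S_m$ has rank at most $d$ and satisfies $\|Bv\|\le\gamma\|v\|_\Gamma$. By (2), $E\|BP_mW\|^2\le d\gamma^2$.

By (17), $\|(I-\Pi)v\|\le\|v\|_\Gamma$. Apply the preceding bound, using (22), to the maps $\psi^Tv=\psi^T\Pi v$, $(\Pi v)^\perp$, and $(I-\Pi)v$. Their ranks are at most $1$, $2$, and $\nu^4$. Since $v^\perp=(\Pi v)^\perp+(I-\Pi)v$, this proves (b).

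### D. The Leakage

Let $F\in K$ be the least square fit to $\delta_{h-1}$ on the indices $i<h$. The normal equations are $h(H+o(1))\mathbf c=(\frac12,1,1)^T+o(1)$, so

$$h\mathbf c=(60,-24,3)^T+o(1).$$

By (18), $\psi^TF\asymp\nu^3$ and $\|F^\perp\|\lesssim\nu$.

Let $\varepsilon$ equal $\delta_{h-1}-F$ on $i<h$, and let it vanish elsewhere. It is orthogonal to both $K$ and $S_{M-h}$. By (20), $\sum_i|\varepsilon[i]|=O(1)$.

The vector $\Phi_h$ minimizes the $\Gamma$-norm over $\delta_{h-1}+S_{M-h}$, a set that contains $F+\varepsilon$. Write $\Phi_h=F+\varepsilon+v$ with $v\in S_{M-h}$. By (17),

$$\|\varepsilon\|^2+\|(I-\Pi)v\|^2\le\|\Phi_h\|_\Gamma^2\le\|F+\varepsilon\|_\Gamma^2=\|\varepsilon\|^2+(g^T\varepsilon)^2+\nu^{-12}\|F+\varepsilon\|^2.$$

By (21), $\|(I-\Pi)v\|\lesssim\nu^{-5/4}$. Then (22) gives $\|v\|=o(\nu^3)$ and $\|v^\perp\|=o(\nu)$. This proves (c).

## Appendix D: Proof of Lemma 4

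We choose the leakages at random, in the manner of a random quantizer [16]. Let $n=\lfloor\nu^2/5\rfloor$. For $1\le l\le n$, let $h_l=\nu^2+5l$, and let $d^{(l)}$ be the pattern of Lemma 3(d) placed on the indices $h_l-1,\dots,h_l+3$.

Let $Y_1,\dots,Y_n$ be independent of each other and of $W$, with density $\frac32(1+|\tau|)^{-4}$. Put

$$\gamma_l=\frac{\nu^4Y_l}{\psi^T\Phi_{h_l}},\qquad\eta=\sum_l\gamma_ld^{(l)}.$$

The patterns have disjoint supports, and $|\gamma_l|\asymp\nu|Y_l|$ by (c). Hence $E\|\eta\|^2\lesssim\nu^4$.

Consider the order $M-h_l$.

- For $k>l$, the vector $d^{(k)}$ lies in $S_{M-h_l}$.
- For $k<l$, it is an eigenvector of $\Gamma$ supported on omitted taps, so it is $\Gamma$-orthogonal to $S_{M-h_l}$.
- The vector $d^{(l)}$ lies in $\delta_{h_l-1}+S_{M-h_l}$.

Write $W_l=P_{M-h_l}W$ and $\zeta_l=\nu^{-4}\psi^TW_l$. Under $\theta=\eta$, these three facts give

$$\hat\theta_{M-h_l}-\eta=\nu^4(\zeta_l-Y_l)\psi+W_l^\perp-\gamma_l\Phi_{h_l}^\perp-\sum_{k<l}\gamma_kd^{(k)}.$$

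Let $R=1+\max_l|\zeta_l|$ and $\Delta=\min_l|Y_l-\zeta_l|$. By (c), $\|\gamma_l\Phi_{h_l}^\perp\|\lesssim\nu^2(R+|Y_l-\zeta_l|)$. Therefore

$$\min_lj_{M-h_l}\lesssim\nu^8\Delta^2+\nu^4R^2+\max_l\|W_l^\perp\|^2+\|\eta\|^2. \tag{23}$$

By (b), Gaussianity, and Doob's inequality, $ER^{10}=O(1)$ and $E\max_l\|W_l^\perp\|^2\lesssim\nu^4$.

Condition on $W$. For $0\le\tau\le1$, the events $|Y_l-\zeta_l|\le\tau$ are independent, and each has probability at least $c\tau R^{-4}$. On the event $\Delta>1$, bound $\Delta$ by $|Y_1-\zeta_1|$ and use the other $n-1$ variables. This gives

$$E(\Delta^2\mid W)\le\int_0^12\tau e^{-cn\tau R^{-4}}d\tau+CR^2e^{-c(n-1)R^{-4}}\lesssim\frac{R^{10}}{n^2}.$$

Every term on the right of (23) thus has mean $O(\nu^4)$. Hence the average over $Y$ of $\|\eta\|^2+E(\min_lj_{M-h_l}\mid Y)$ is $O(\nu^4)$. Fix a value of $Y$ at which this quantity does not exceed its average.

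## Appendix E: Proof of Lemma 5

For $1\le\ell\le\nu$, divide each of $[\ell-1,\ell]$ and $[-\ell,-\ell+1]$ into $\lceil r/\ell^2\rceil$ equal parts. List the division points as $\nu=a_2>a_3>\dots>a_{M-1}=-\nu$, and put $\epsilon_k=a_{k-1}-a_k$. In the $\ell$th pair of intervals, $\epsilon_k\le\ell^2/r\le1$. Hence

$$M\lesssim r,\qquad\sum_k\epsilon_k^2\le2,\qquad\sum_k\epsilon_k^3e^{-a_{k-1}^2/12}\lesssim r^{-2}. \tag{24}$$

Let $\sigma=1$ and $N=M$, and number the coordinates from $1$. Define $A$ by

$$(A\theta)[2]=r^{-3/2}\theta[2]+\sum_{k=3}^{M-1}\epsilon_k\theta[k]+\theta[M],\qquad(A\theta)[M]=r^{-1/2}\theta[M],$$

and by $(A\theta)[k]=\theta[k]$ for all other $k$. Then $\|A\|\le3$, and back substitution gives $\|A^{-1}\|\lesssim r^2$. So $\Gamma$ has condition number $O(r^4)$. Take

$$\theta=(0,0,1,\dots,1,-\nu-\sqrt r)^T,\qquad\theta'=(0,-r^2,1,\dots,1,-\nu)^T.$$

Then $A(\theta'-\theta)=\delta_M$ and $\|\theta'-\theta\|^2\ge r^4$. Under $\theta$, we have $Ej_1=1+\|\theta\|^2\lesssim r$.

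Now work under $\theta'$, with $2\le m\le M-1$. Since $A$ is upper triangular, $\hat\theta_m$ solves the first $m$ equations exactly. Its error in coordinate $2$ is $r^{3/2}\zeta_m$, where

$$\zeta_m=a_m+w[2]-\sum_{k=3}^m\epsilon_kw[k].$$

The other coordinates contribute at most $\|w\|^2+M+\nu^2$ to $j_m$, and this has mean $O(r)$. It remains to show that $E\min_m\zeta_m^2\lesssim r^{-2}$.

We have $\zeta_m=\zeta_{m-1}-\epsilon_my[m]$. The variable $y[m]\sim\mathcal N(1,1)$ is independent of $\zeta_{m-1}$, which is Gaussian with mean $a_{m-1}$ and variance in $[1,3]$. The density of $\zeta_{m-1}$ at $\tau$ is therefore at most $\exp(-a_{m-1}^2/12+\tau^2/6)$. Let $\Omega_m=\{|\zeta_{m-1}|\le\epsilon_m|y[m]|\}$. Conditioning on $y[m]$ gives

$$E(\zeta_{m-1}^2;\Omega_m)\le2\epsilon_m^3e^{-a_{m-1}^2/12}\,E\big(|y[m]|^3e^{y[m]^2/6}\big)\lesssim\epsilon_m^3e^{-a_{m-1}^2/12}.$$

If $\zeta_2>0>\zeta_{M-1}$, the sequence changes sign, so some $\Omega_m$ occurs. By (24), this case contributes $O(r^{-2})$ to $E\min_m\zeta_m^2$.

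The complementary event has probability at most $2e^{-\nu^2/6}$. On it, we bound the minimum by $\zeta_2^2$. By Cauchy–Schwarz, its contribution is $O(\nu^2e^{-\nu^2/12})=O(r^{-2})$. Hence $Ej_*\lesssim r$ under $\theta'$.
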